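\documentclass[a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}{Example}
\newcommand{\pe}{\preccurlyeq}
\newcommand{\se}{\succcurlyeq}

\title{Reducing arbitrary valued CSPs to weighted CSPs,\\ up to one constraint}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Soft arc consistency moves costs between constraints, and for this it needs a fair valuation structure, in which costs can be subtracted. The general valued CSP framework asks only for a totally ordered commutative monoid, whose order need not agree with any numerical weights.

We show that the whole framework reduces to weighted CSP at the price of a single constraint. By combining and comparing valuations, one can compute in polynomial time a list of integer weightings of the constraints. For one of these weightings, every optimal assignment is \emph{nearly optimal} in the original problem: once its worst violated constraint is disregarded, it costs no more than the optimum. The polynomial does not depend on the valuation structure, but its degree is very large. The disregarded constraint cannot be avoided, since exact optimisation may need exponentially many operations on valuations.

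As a consequence, for each finite language of relations, with one valuation attached to each constraint, finding a nearly optimal assignment is either polynomial over all valuation structures at once or \textsf{NP}-hard already for \textsc{Max-CSP}.
\end{abstract}

\section*{Introduction}

The valued CSP framework~\cite{SFV} was designed so that one algorithm could serve for every way of combining violations. Its axioms are correspondingly weak. Valuations are totally ordered, and they are combined by a commutative, associative and monotonic operator.

These axioms are enough for exhaustive search and for dynamic programming. Most other techniques have required more:
\begin{itemize}
\item Classical local consistency carries over when the operator is idempotent~\cite{SFV,BMR}. Cooper and Schiex~\cite{CS} went beyond this case by adding the axiom of \emph{fairness}, which supplies a subtraction. They also gave natural structures that violate it. Strictly monotonic structures can be embedded in fair ones~\cite{C03}, and related ideas apply to semirings~\cite{BG}. The strongest forms of soft arc consistency are defined for numerical weights~\cite{SAC}.
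\item Tractable languages are completely classified for rational costs~\cite{TZ,KKR}. For general monoids, a classification is known for fixed languages over locally finite structures~\cite{HMV}. Classical algorithms for optimisation over ordered monoids typically assume divisibility or a cancellation law~\cite{Zim}.
\end{itemize}
It is natural to ask how much of this work remains available when no axiom is added. One cannot simply replace valuations by numbers. Orders on sums that agree with no weights have been known since~\cite{KPS}, and they occur in monoids with three generators~\cite{EKMMW}.

In this paper we show that the loss is exactly one constraint. A valued CSP over any valuation structure can be translated, in polynomial time, into polynomially many weighted CSPs with the same relations. Solving these gives an assignment which is optimal up to one constraint (Theorem~\ref{main}). The weighted problems are fair, so they can be solved by branch and bound with soft arc consistency, or by any algorithm for a tractable class. No such translation gives an exact optimum (Theorem~\ref{exact}). We also show that, if the largest valuation $a$ has at least $10^5+2$ distinct multiples, a single weighting is accurate to within a constant number of copies of $a$, in the range where these multiples increase (Theorem~\ref{single}). This turns soft arc consistency bounds into bounds for the original problem.

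The difficulty is that rounding each valuation to a number makes one error per constraint, and these errors add up. Two earlier results on approximation by weights are close to ours. The theorem of Kalton and Roberts~\cite{KR} has an error independent of the number of elements, but it needs approximate additivity on all subsets, whereas a valuation structure may saturate just above the optimum. Einy and Haimanko~\cite{EH} approximate voting games by weighted ones. They use an approximate convexity property, as we do in Section~\ref{coarsesec}, with an error that grows with the number of classes of players. For us the classes would be the distinct valuations, whose number is unbounded.

\section{Notations and definitions}

\begin{definition}
A \emph{valuation structure} $S=\langle E,\oplus,\se\rangle$ is a totally ordered set $E$, with least element $\bot$ and greatest element $\top$, together with a commutative and associative operation $\oplus$. The element $\bot$ is its identity, and $\alpha\pe\beta$ implies $\alpha\oplus\gamma\pe\beta\oplus\gamma$. The structure is \emph{fair} if, whenever $\alpha\pe\beta$, there is a greatest $\gamma$ such that $\alpha\oplus\gamma=\beta$.
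\end{definition}

Fairness is never assumed below. We write $k\alpha$ for the combination of $k$ copies of $\alpha$. Two consequences of the axioms will be used freely. Strict inequalities can be cancelled: $\alpha\oplus\gamma\prec\beta\oplus\gamma$ implies $\alpha\prec\beta$, and so does $k\alpha\prec k\beta$. Also, if $k\alpha=(k+1)\alpha$, then all later multiples of $\alpha$ are equal.

As in~\cite{SFV}, a \emph{valued CSP} (VCSP) has $n$ variables with finite domains and $e$ constraints. Constraint $i$ is a relation on some of the variables, together with a valuation $\alpha_i\in E$. The valuation of an assignment is the combination of the $\alpha_i$ over the constraints it violates, and it is to be minimised. A cost function given by a table, as in~\cite{CS}, is represented by one constraint for each tuple. A \emph{weighted CSP} is a VCSP over $\langle\mathbb N\cup\{\infty\},+,\geq\rangle$.

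Algorithms have access to valuations only by combining and comparing them, each at unit cost. All other computation is measured in the usual way.

An \emph{item} is a label carrying a valuation. A multiset $X$ of items is identified with its vector of multiplicities, and $\|\cdot\|$ is the $\ell_1$ norm. We write $X\pe Y$ when the combined valuation of $X$ is at most that of $Y$. A valuation $a$ may itself be used as an item, so that $X+ja$ is $X$ with $j$ copies of $a$ added. A numerical function $w$ on items is extended linearly to vectors.

\section{Valued CSPs without subtraction}

We begin with a small structure that cannot be described by weights.

\begin{example}
Give three items $x,y,z$ the sizes $3,4,5$. Let $E$ consist of the multisets of total size at most $10$, together with $\top$, which stands for all larger ones. The operation is addition. Order $E$ by size, and break the three ties as follows:
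\[2y\prec x+z,\qquad 3x\prec y+z,\qquad 2z\prec 2x+y.\]
Adding any item to a multiset of size at least $8$ gives $\top$, so the operation is monotonic. No weights satisfy the three inequalities, since their left sides and their right sides have the same sum.
\end{example}

We therefore relax optimality, in the manner of ``up to one good'' in fair division~\cite{Bud}.

\begin{definition}
An assignment is \emph{nearly optimal} if, after removal of at most one of the constraints it violates, its valuation is at most the optimal valuation of the original VCSP.
\end{definition}

The best constraint to remove is always a violated constraint of largest valuation. Our main result concerns only the valuations, and not the relations.

\begin{theorem}\label{main}
There is an algorithm which, given $e$ items with valuations in an arbitrary valuation structure, computes in time polynomial in $e$ a list of vectors $w\in\mathbb N^e$ with the following property. For every set $B$ of items there is a vector $w$ in the list such that every set $A$ with $w(A)\leq w(B)$ satisfies $A'\pe B$, where $A'$ is obtained from $A$ by removing at most one item.
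\end{theorem}

The next two sections prepare the proof, which is completed in Section~\ref{redsec}.

\section{On the structure of arbitrary valuation structures}

Our substitute for subtraction is the following observation. For threshold functions it is known as $2$-asummability~\cite{Elg}.

\begin{lemma}\label{exch}
Let $X,Y$ be multisets and $D$ an integer vector such that $X+D$ and $Y-D$ are multisets. Then either $X+D\pe X$ and $Y-D\se Y$, or $X+D\se X$ and $Y-D\pe Y$.
\end{lemma}
\begin{proof}
Write $D=P-Q$, where $P$ and $Q$ are multisets with no common item. Then $X$ contains $Q$ and $Y$ contains $P$. Compare $P$ with $Q$ and use monotonicity.
\end{proof}

The next lemma is the reason why errors need not grow with the number of items. Its use of the pigeonhole principle is adapted from~\cite{ES}.

\begin{lemma}\label{few}
Let $w$ be a non-negative weighting of the items, and let $a$ be an item with $w(a)=1$. Let $X$ contain at least $(w(X)+2)/20$ copies of $a$. Then there are multisets $X'\pe X\pe X''$, each with at most $20$ distinct items other than $a$, whose weights are within $1/20$ of $w(X)$.
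\end{lemma}
\begin{proof}
We modify a multiset $Y$, initially $X$, keeping $w(Y)\leq w(X)+1$. Suppose that $Y$ has $s>20$ distinct items other than $a$. To each choice of $\lfloor s/2\rfloor$ of them, associate the total weight of their copies in $Y$. There are $\binom{s}{\lfloor s/2\rfloor}>s^4$ choices. Hence two of the totals differ by at most $(w(X)+1)/s^2$ and have fractional parts within $1/s^2$ of each other.

Discard the items common to these two choices. This leaves two disjoint non-empty parts $P,Q$ of $Y$, each containing all the copies of its items, and an integer $j$ such that
\[|w(P)-w(Q)-j|\leq 1/s^2,\qquad |j|\leq (w(X)+2)/s^2.\]
Let $D=P-Q-ja$. If $Y$ has at least $|j|$ copies of $a$, then $Y+D$ and $Y-D$ are multisets, and both have fewer than $s$ distinct items other than $a$. By Lemma~\ref{exch}, one is $\pe Y$ and the other is $\se Y$. To obtain $X'$ we always continue with the first, and to obtain $X''$ with the second.

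No value of $s$ occurs twice, and $\sum_{s>20}1/s^2<1/20$. So the weight changes by less than $1/20$ in total, and the copies of $a$ never run out.
\end{proof}

Two valuations can always be described by weights (compare~\cite{EKMMW}). We need an effective version of this fact.

\begin{lemma}\label{two}
Let $\beta\pe a\prec M\beta$ and $H\geq1$. In time polynomial in $M$ and $H$ one can compute a rational $\theta\in(1/M,1)$ such that, for all integers $i\geq0$ and $0\leq j\leq H$,
\[i\theta<j\ \Rightarrow\ i\beta\pe ja,\qquad i\theta>j\ \Rightarrow\ i\beta\se ja.\]
\end{lemma}
\begin{proof}
Start from the interval with ends $0/1$ and $1/1$. Let $j/i$ be the mediant of the current ends. If $j>H$, stop and put $\theta=j/i$. Otherwise let $j/i$ replace the lower end if $i\beta\succ ja$, and the upper end if not. Within $M$ steps the lower end becomes at least $1/M$. From then on the numerators increase, so there are at most $M+H$ steps.

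Successive lower ends are Farey neighbours. Hence a pair $(i,j)$ whose ratio $j/i$ lies between two of them is a non-negative integer combination of the two corresponding pairs, and so $i\beta\se ja$. The same argument applies to the upper ends, preceded by $1/0$. Finally, no fraction with numerator at most $H$ lies strictly between the last two ends.
\end{proof}

\section{Weighing valuations}\label{weigh}

Throughout this section we fix valuations $a,\tau$, positive integers $K,M$ and $N\geq10^5$, and a finite set $I$ of items, such that
\[Na\prec(N+1)a,\qquad K\tau\pe a,\qquad \alpha\pe a\prec M\alpha\ \text{ for all }\alpha\in I.\]
The valuation $a$ is our unit. Its multiples increase strictly up to $(N+1)a$, but they may stop increasing there. The valuation $\tau$ will stand for all the items that are too small to be weighed. Multisets are taken over $I\cup\{a\}$, and $z=\lfloor N/100\rfloor$.

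\subsection{Rulers}

\begin{definition}
A \emph{ruler} is either the pair $(a,1)$, or a pair $(\beta,\theta)$ where $\beta\in I$ and $\theta$ is given by Lemma~\ref{two} with $H=2N$. Its \emph{marks} are the multisets $R=i\beta+ja$, and the \emph{length} of $R$ is $|R|=i\theta+j$. The ruler has \emph{precision} $\eta$ if every open interval $(x,x+\eta)$ with $x\geq z$ contains the length of a mark.
\end{definition}

Precision can be tested in polynomial time, since only $x\leq z+1$ matters. Applying Lemma~\ref{two} to the difference of two marks gives
\begin{equation}\label{marks}
|R|<|R'|\leq2N\ \Rightarrow\ R\pe R'.
\end{equation}

\begin{lemma}\label{measure}
Suppose that a given ruler has precision $\eta$, where $1/K\leq\eta\leq2$, and let $\Delta=0.1+526\eta$. In time polynomial in $|I|,M,N$ one can compute rational weights $w:I\to(0,1]$ with the following property, where $w(a)=1$. For every multiset $X$ with $0.3N\leq w(X)\leq1.3N$ there are marks $R,R'$ such that
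\[R\pe X,\quad X+\tau\pe R',\qquad w(X)-\Delta\leq|R|\leq w(X),\quad |R'|\leq w(X)+\Delta.\]
\end{lemma}
\begin{proof}
\emph{Step 1: a converse to~\eqref{marks}.} We claim that
\begin{equation}\label{conv}
R\pe R'\ \text{ and }\ |R'|\leq N-z-2\quad\Rightarrow\quad|R|\leq|R'|+\eta.
\end{equation}
A mark longer than $N+1$ contains a mark with length in $(N+1,2N]$, so it is $\se(N+1)a\succ Na$. Hence the greatest length $T$ of a mark which is $\pe Na$ lies in $[N,N+1]$. Marks longer than $T$ are $\succ Na$, and marks shorter than $T$ are $\pe Na$ by~\eqref{marks}. Choose a mark $U$ with $T-|R'|-\eta<|U|<T-|R'|$. If $|R|>|R'|+\eta$, then $R'+U\pe Na\prec R+U$, contradicting $R\pe R'$.

\emph{Step 2: a nearly additive function.} Let $\mu(X)$ be the least length of a mark which is $\se X$. Here $X$ may also contain copies of $\tau$. The function $\mu$ is monotonic for $\pe$ and subadditive, and every mark shorter than $\mu(X)$ is $\prec X$. By~\eqref{conv}, $k-\eta\leq\mu(ka)\leq k$ for $k\leq N-z-2$.

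If $\mu(X),\mu(Y)\geq z+\eta$ and $\mu(X+Y)\leq N-z-2$, then
\begin{equation}\label{super}
\mu(X+Y)\leq\mu(X)+\mu(Y)\leq\mu(X+Y)+3\eta.
\end{equation}
Indeed, take marks with lengths in $(\mu(X)-\eta,\mu(X))$ and $(\mu(Y)-\eta,\mu(Y))$. Their sum is $\pe X+Y$, and~\eqref{conv} applies.

To deal with small multisets, put $Z=(z+4)a$ and $\nu(X)=\mu(X+Z)-\mu(Z)$. Then $\mu(Z)\geq z+\eta$, the function $\nu$ is monotonic, and $0\leq\nu\leq\mu$. Adding one item increases $\nu$ by at most $1$. If either $\nu(X+Y)$ or $\nu(X)+\nu(Y)$ is at most $0.9N$, then
\begin{equation}\label{quasi}
|\nu(X+Y)-\nu(X)-\nu(Y)|\leq3\eta.
\end{equation}
To see this, note that in both cases $\mu(X+Y+2Z)\leq0.9N+2z+8\leq N-z-2$. By~\eqref{super}, each of $\mu(X+Z)+\mu(Y+Z)$ and $\mu(X+Y+Z)+\mu(Z)$ exceeds this number by an amount in $[0,3\eta]$.

Since $\nu(K\tau)\leq1$, repeated use of~\eqref{quasi} gives $\nu(\tau)\leq1/K+3\eta\leq4\eta$.

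\emph{Step 3: the weights.} For $\alpha\in I$, let $h$ be the largest integer with $\nu(h\alpha)\leq0.9N$, and put $w(\alpha)=\nu(h\alpha)/h$. We have $h<M(N+1)$, because $M(N+1)\alpha\se(N+1)a$ and $\nu((N+1)a)\geq T-z-4>0.9N$. Only marks of length at most $N$ are needed to find $h$ and $w(\alpha)$, so this takes polynomial time. Note that $w(\alpha)\leq1$ and $hw(\alpha)>0.9N-1$.

Let $g(k)=\nu(k\alpha)-kw(\alpha)$ for $0\leq k\leq h$, and let $G$ be the maximum of $|g|$. For $k\leq h/2$, \eqref{quasi} gives $2|g(k)|\leq G+3\eta$. For $k>h/2$ it gives $|g(k)|\leq|g(h-k)|+3\eta$, as $g(h)=0$. Hence $G\leq9\eta$. It follows that
\[|\nu(k\alpha)-kw(\alpha)|\leq9\eta\quad\text{whenever }kw(\alpha)\leq0.85N.\]
By Step~2 this also holds for $\alpha=a$. Using~\eqref{quasi} twenty times, we get $|\nu(X)-w(X)|\leq249\eta$ for every $X$ with at most $21$ distinct items and $w(X)\leq0.85N$.

\emph{Step 4: arbitrarily many items.} Let $w(X)\leq0.7N$ and $Y=X+\lfloor N/10\rfloor a$. Lemma~\ref{few} applies to $Y$. By Step~3 and the monotonicity of $\nu$, we obtain $|\nu(Y)-w(Y)|\leq0.05+249\eta$. Removing the added copies of $a$ by~\eqref{quasi} gives
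\[|\nu(X)-w(X)|\leq\varepsilon,\qquad\text{where }\varepsilon=0.05+253\eta.\]

Suppose also that $w(X)\geq0.1N$. Since $\mu(X)\geq w(X)-\varepsilon$, a mark with length in $(w(X)-\varepsilon-\eta,\,w(X)-\varepsilon)$ is $\prec X$, and such a mark exists. By~\eqref{super} and~\eqref{quasi},
\[\mu(X+\tau)\leq\nu(X+\tau)+3\eta\leq w(X)+\varepsilon+10\eta.\]
So the required marks exist for this $X$, with $\Delta/2$ in place of $\Delta$.

Finally, a multiset with weight in $[0.3N,1.3N]$ splits into two parts whose weights differ by at most $1$. Both weights lie in $[0.1N,0.7N]$, and we add the marks obtained for the two parts.
\end{proof}

For the rest of Section~\ref{weigh}, we consider a set $B\subseteq I$ such that
\begin{equation}\label{B}
Na\pe B+a\prec(N+1)a.
\end{equation}
A non-negative weighting $w$ of $I$ is \emph{adapted} to $B$ if, for all $A\subseteq I$,
\[w(A)\leq w(B)\ \Rightarrow\ A+\tau\pe B+a.\]
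We must find an adapted weighting without knowing $B$. There are two cases.

\subsection{The case of a precise ruler}

\begin{lemma}\label{fine}
If $K\geq10^4$ and some ruler has precision $10^{-4}$, then the weighting of Lemma~\ref{measure} is adapted to every $B$ that satisfies~\eqref{B}.
\end{lemma}
\begin{proof}
Here $\Delta<0.2$. If $w(B)>1.3N$, then a subset of $B$ has weight in $[1.2N,1.3N]$. It is above a mark longer than $N+1$, contradicting~\eqref{B}. If $w(B)<0.4N$, add copies of $a$ until the weight first reaches $0.4N$. The result is below a mark shorter than $N-2$, so $B+a\pe(N-1)a$, again contradicting~\eqref{B}.

Thus $0.4N\leq w(B)\leq1.3N$. Let $w(A)\leq w(B)$. By adding copies of $a$ to $A$ we may assume that $0.3N\leq w(A)\leq w(B)$. Lemma~\ref{measure} gives marks $R\pe B$ and $R'\se A+\tau$ with $|R'|\leq|R|+2\Delta<|R|+1$. By~\eqref{marks}, $A+\tau\pe R'\pe R+a\pe B+a$.
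\end{proof}

\subsection{The case where no ruler is precise}\label{coarsesec}

In this case all items are close to multiples of a fixed fraction of $a$. Their deviations are too small to measure one at a time, but together they may amount to several copies of $a$. We define the absolute constants
\[q=(10^4)!,\qquad C=301q,\qquad K=q(2C+3).\]

\begin{lemma}\label{coarse}
There is an absolute constant $N_1\geq10^5$ such that the following holds for this value of $K$. If $N\geq N_1$ and no ruler has precision $10^{-4}$, then one can compute, in time polynomial in $|I|,M,N$, a list of rational weightings which contains, for every $B$ satisfying~\eqref{B}, one adapted to $B$.
\end{lemma}
\begin{proof}
We write $O(1)$ for a quantity bounded by an absolute constant, and we take $N_1$ large with respect to all such constants.

\emph{Step 1: levels.} Let $(\beta,\theta)$ be the ruler of an item. By Dirichlet's theorem there are integers $r$ and $1\leq s\leq10^4$ with $\gamma=|s\theta-r|<10^{-4}$. Suppose that $\gamma>0$. Modulo $1$, the numbers $ks\theta$ with $0\leq k\leq1/\gamma$ leave no gap longer than $\gamma$. If they were all at most $z$, the ruler would have precision $10^{-4}$. So $s\theta/\gamma>z$.

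Whether or not $\gamma=0$, we obtain $|\theta-r/s|<\theta/z$. Hence there is an integer $p(\beta)\in\{1,\dots,q\}$ with $|\theta-p(\beta)/q|<1/z$. Put $p(a)=q$. We call $p(X)$ the \emph{level} of $X$. The items of a given level form a \emph{class}.

If $p(X)\leq1.5qN$ then, for all integers $j\geq0$,
\begin{equation}\label{level}
j\leq p(X)/q-C\ \Rightarrow\ ja\pe X,\qquad j\geq p(X)/q+C\ \Rightarrow\ X\pe ja.
\end{equation}
To see this, replace each item by the least, respectively the greatest, item of its class, and apply Lemma~\ref{two} to each class. Rounding to an integer costs at most $1$ per class. Replacing $\theta$ by $p/q$ costs at most $1.5qN/z\leq300q$ in total.

Consequently every multiset of level at least $q(N+C+1)$ is $\se(N+1)a$, as we see by passing to a submultiset. With~\eqref{B} and~\eqref{level}, this gives $p(B)=qN+O(1)$.

For small multisets, a difference in level decides the comparison:
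\begin{equation}\label{small}
p(P)<p(Q)\ \text{ and }\ \|Q\|\leq N/K\quad\Rightarrow\quad P+\tau\prec Q.
\end{equation}
Indeed, $i=Kp(P)/q$ and $j=Kp(Q)/q$ are integers with $i+2C+3\leq j\leq N$. By~\eqref{level}, $K(P+\tau)\pe(i+C+1)a\prec(j-C)a\pe KQ$.

\emph{Step 2: grouping.} We use the linear grouping of~\cite{FL}. Fix a linear order on $I$ that refines the order of valuations, and let $g=\lfloor N/(10qK)\rfloor$. Let $F\subseteq I$ contain, from each class, the first and last items of $I$ and every $g$-th item of $B$. Since $\|B\|\leq p(B)\leq2qN$, we have $|F|\leq\rho$ for an absolute constant $\rho$.

For an item $x$, let $x^\uparrow$ and $x^\downarrow$ be the nearest members of $F$ in its class that are at least $x$ and at most $x$, respectively. Extend this notation to multisets. Then $B^\downarrow\pe B$, and $B$, $B^\downarrow$, $B^\uparrow$ have the same level. In $B^\uparrow$ and $B^\downarrow$ every multiplicity is at most $g$, and both equal $g$ for all but four members of $F$ in each class. Hence
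\begin{equation}\label{group}
\|B^\uparrow-B^\downarrow\|\leq4qg\leq0.4N/K.
\end{equation}

Call a multiset $W$ over $F$ \emph{bad} if $W+\tau\succ B^\downarrow+a$. Consider the following linear system in $v\in\mathbb Q^F$:
\begin{equation}\label{lp}
v\geq0,\qquad v(W)\geq v(B^\uparrow)+1\quad\text{for all bad $W$ with }\|W\|\leq|I|.
\end{equation}
If $v$ is a solution, then $w(x)=v(x^\uparrow)$ is adapted to $B$. Indeed, $w(A)\leq w(B)$ implies that $A^\uparrow$ is not bad, and so $A+\tau\pe A^\uparrow+\tau\pe B^\downarrow+a\pe B+a$.

The system has polynomial size, and it depends on $B$ only through the triple $(F,B^\uparrow,B^\downarrow)$. There are polynomially many such triples. The algorithm tries them all, and lists one weighting for each feasible system. It remains to prove that the system coming from $B$ is feasible.

\emph{Step 3: a convex combination.} Suppose that it is not. By Farkas' lemma, some convex combination $\xi$ of bad multisets is at most $B^\uparrow$ in every coordinate. We may take these multisets to be minimal bad ones under inclusion. By Carath\'eodory's theorem, we may then assume that there are at most $\rho+1$ of them.

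Their levels are $qN+O(1)$. The lower bound follows from~\eqref{level}, since a bad $W$ satisfies $W\succ B^\downarrow$. The upper bound follows from minimality, since every multiset of level at least $q(N+C+1)$ is bad. Therefore
\[p(\xi)\leq p(B),\qquad\|B^\uparrow-\xi\|\leq p(B^\uparrow-\xi)=O(1).\]
We shall turn this combination into one bad multiset which is close to $\xi$ and has level less than $p(B)+q$.

Let $W,W'$ be bad multisets whose levels differ by $O(1)$, and let $D=W'-W$. While $D$ has a coordinate $x$ at least $q$ and a coordinate $y$ at most $-q$, subtract from it the vector $p(y)x-p(x)y$, which has level $0$. This gives a decomposition
\[D=\sum_{x,y}n_{xy}\bigl(p(y)x-p(x)y\bigr)+D_0,\]
in which every term agrees in sign with $D$. Either the positive or the negative coordinates of $D_0$ are bounded by $q$ in absolute value. Since $p(D_0)=O(1)$, it follows that $\|D_0\|=O(1)$. For $\lambda\in[0,1]$ put
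\[d_\lambda=\sum_{x,y}\lfloor\lambda n_{xy}\rfloor\bigl(p(y)x-p(x)y\bigr).\]
Then $p(d_\lambda)=0$ and $\|d_\lambda-\lambda D\|=O(1)$. Let $d$ be either $d_\lambda$ or $d_\lambda+x$, where $x$ is a positive coordinate of $D_0$. Then $W+d$ and $W'-d$ are multisets and, by Lemma~\ref{exch}, at least one of them is bad.

\emph{Step 4: bringing the levels together.} Let $W$ and $W'$ have the least and the greatest level among the multisets with positive coefficient, and suppose that $p(D)>q$. Choose a positive coordinate $x$ of $D_0$, and put $\lambda=p(x)/p(D)$ and $d=d_\lambda+x$. We obtain a bad multiset $U$ within distance $O(1)$ of a point $(1-\lambda')W+\lambda'W'$, where $\lambda'\in\{\lambda,1-\lambda\}$. The level of $U$ is exactly the level of that point, so it lies strictly between those of $W$ and $W'$.

Subtract $(1-\lambda')\sigma$ and $\lambda'\sigma$ from the coefficients of $W$ and $W'$, and give $\sigma$ to $U$, with $\sigma$ as large as possible. The barycentre moves by $O(1)$ and keeps its level. The number of multisets does not increase, and one of extreme level disappears. So the range of levels shrinks within $\rho+1$ steps, and after $O(1)$ steps any two levels differ by at most $q$.

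The mean level is still at most $p(B)$. Either all levels equal $p(B)$, or the least is at most $p(B)-1$. In both cases every level is less than $p(B)+q$.

\emph{Step 5: merging.} Each multiset has norm at most $2qN$. Hence, for some $h=O(1)$, rounding the coefficients to multiples of $2^{-h}$ with sum $1$ moves the barycentre by at most $0.1N/K$. It is now the average of $2^h$ bad multisets, with repetitions.

Pair these multisets, and replace each pair $W,W'$ by a bad multiset among $W+d_{1/2}$ and $W'-d_{1/2}$. This multiset is within $O(1)$ of the midpoint of the pair, and it has the level of one of the two. After $h$ rounds we have a single bad $W$ with
\[p(W)<p(B^\downarrow+a),\qquad\|W-B^\uparrow\|\leq0.1N/K+O(1).\]
By~\eqref{group}, $\|W-(B^\downarrow+a)\|\leq N/K$. Remove the common part of $W$ and $B^\downarrow+a$, apply~\eqref{small}, and add the common part back. This gives $W+\tau\pe B^\downarrow+a$, contradicting the fact that $W$ is bad.
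\end{proof}

\section{Reduction to weighted CSP}\label{redsec}

\subsection{Optimality up to one constraint}

Let $N_0=N_1+2$. We first combine the two cases above.

\begin{lemma}\label{core}
Given $a$ and $m$ items with valuations $\pe a$, one can compute in time polynomial in $m$ a list of vectors in $\mathbb N^m$ with the following property. For every set $B$ with $N_0a\pe B+a$, some $w$ in the list satisfies
\[w(A)\leq w(B)\ \Rightarrow\ A\pe B+a\qquad\text{for all sets }A.\]
\end{lemma}
\begin{proof}
Put the zero vector in the list. It suffices when $ma\pe B+a$, so assume that $B+a\prec ma$.

Let $K$ be as in Section~\ref{coarsesec}, and let $M=Km$. Let $I$ be the set of items with $a\prec M\alpha$, and let $\tau$ be the combination of all the other items. Then $K\tau\pe a$. Put $B_0=B\cap I$, so that $B\pe B_0+a$.

If $B_0+a\pe(N_0-2)a$, then $N_0a\pe B+a\pe(N_0-1)a$. The multiples of $a$ would then stop increasing, and $ma\pe B+a$, which we have excluded. So $B_0$ satisfies~\eqref{B} for some $N$ with $N_1\leq N<m$.

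For each $N$ in this range with $Na\prec(N+1)a$, list the weightings given by Lemma~\ref{fine} or Lemma~\ref{coarse}. Extend them by $0$ outside $I$ and scale them to integers. One of them is adapted to $B_0$. For that one, $w(A)\leq w(B)$ implies
\[A\pe(A\cap I)+\tau\pe B_0+a\pe B+a.\qedhere\]
\end{proof}

The extra copy of $a$ will be paid for by the largest item of $B$. As in approximation schemes for the knapsack problem, we guess the largest few items.

\begin{proof}[Proof of Theorem~\ref{main}]
Let $J=N_0^2$. For every set $G$ of at most $J$ items, list the following vectors.
\begin{enumerate}
\item The vector which is $0$ on $G$ and $1$ elsewhere.
\item For each valuation $a$ of an item, the vectors obtained by applying Lemma~\ref{core} to the items outside $G$ that are $\pe a$, together with $N_0-1$ dummy items of valuation $a$. Give weight $0$ to the items of $G$. Give each remaining item a weight greater than the sum of the weights supplied by the lemma. Then forget the dummies.
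\end{enumerate}
If $|B|\leq J$, take the first vector with $G=B$. Then $w(A)\leq w(B)$ implies $A\subseteq B$. Otherwise let $b_1\se b_2\se\cdots$ be the items of $B$.

Suppose that $N_0b_J\pe b_1$. Take $G=\{b_1,\dots,b_J\}$ and $a=b_J$. Let $B'$ consist of $B\setminus G$ and the dummies. Then $N_0a\pe B'+a$, and we take the vector that Lemma~\ref{core} provides for $B'$. If $w(A)\leq w(B)$, then all items of $A\setminus G$ are $\pe a$, and $w(A\setminus G)\leq w(B')$. Hence
\[A\setminus G\pe(B\setminus G)+N_0a\pe(B\setminus G)+b_1.\]
Adding $b_2,\dots,b_J$ to both sides shows that $A\setminus\{b_1\}\pe B$.

Suppose instead that $b_1\prec N_0b_J$. Then $N_0b_1\pe Jb_J\pe B$. Take $G=\{b_1\}$ and $a=b_1$. The vector that Lemma~\ref{core} provides for $B\setminus G$ gives $A\setminus\{b_1\}\pe B$ directly.
\end{proof}

\begin{corollary}\label{reduce}
Over any valuation structure, a nearly optimal assignment of a VCSP can be found in polynomial time, given optimal assignments of polynomially many weighted CSPs with the same variables and relations.
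\end{corollary}
\begin{proof}
Solve one weighted CSP for each vector of Theorem~\ref{main}. Take for $B$ the set of constraints violated by an optimal assignment of the VCSP. The theorem shows that one of the assignments obtained is nearly optimal. Return the one whose valuation is least after removal of its worst violated constraint.
\end{proof}

The same proof applies to any family of sets over which non-negative linear costs can be minimised, such as the cuts of a graph or the common bases of two matroids.

\subsection{Tractable languages}

Let $\Gamma$ be a finite set of relations on a finite domain. The dichotomy of Thapper and \v Zivn\'y~\cite{TZ}, with~\cite{KTZ}, gives two possibilities. Either all instances over $\Gamma$ with non-negative integer weights can be solved in polynomial time by linear programming, or it is \textsf{NP}-hard to minimise the number of violated constraints over $\Gamma$, repeated constraints being allowed.

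\begin{corollary}
In the first case, a single polynomial-time algorithm finds a nearly optimal assignment for every VCSP with relations in $\Gamma$, over every valuation structure. In the second case, finding a nearly optimal assignment is \textsf{NP}-hard already for \textsc{Max-CSP} over $\Gamma$.
\end{corollary}
\begin{proof}
The first statement follows from Corollary~\ref{reduce}. For the second, give each constraint weight $1$ and repeat it twice. All valuations of assignments are then even, so a nearly optimal assignment is optimal.
\end{proof}

\subsection{Lower bounds from soft arc consistency}

The list in Theorem~\ref{main} is far too long for practical use. If a larger constant error is accepted, one weighting is enough.

\begin{theorem}\label{single}
Let $N\geq10^5$ and $Na\prec(N+1)a$. Given $m$ items with valuations $\pe a$, one can compute in time polynomial in $m$ and $N$ rational weights in $[0,1]$ such that, for every set $A$ and every integer $0\leq k\leq N$,
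\[w(A)\geq k+1100\ \Rightarrow\ A\se ka,\qquad w(A)\leq k-1100\ \Rightarrow\ A\pe ka.\]
\end{theorem}
\begin{proof}
Give weight $0$ to the items with $m\alpha\pe a$, and let $\tau$ be their combination. Apply Lemma~\ref{measure} to the others, with the ruler $(a,1)$, $\eta=2$, $K=1$ and $M=m$. The marks are the multiples of $a$, and $\Delta<1053$.

For $0.4N\leq k\leq N$, both implications hold with $1053$ in place of $1100$, even if copies of $a$ have been added to $A$. For the first, pass to a submultiset with weight in $[k+1053,k+1054]$. For the second, add copies of $a$ to reach a weight in $[k-1054,k-1053]$.

For $k<0.4N$, let $j=\lceil0.4N\rceil+1$. The previous case gives $A+ja\se(k+j+1)a$, respectively $A+ja\pe(k+j-1)a$. Each is a strict comparison with $(k+j)a$, so $ja$ can be cancelled.
\end{proof}

Consider a VCSP whose valuations satisfy these hypotheses. Replace them by these weights and enforce any form of soft arc consistency, obtaining a lower bound $L\geq1100$. Then $\min(N,\lfloor L\rfloor-1100)\,a$ is a lower bound for the original problem. Constraints of valuation $\top$ may also be present, and are given infinite weight. The loss does not depend on the number of constraints.

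\section{Exact optimisation}

We finally check that ``nearly optimal'' cannot be replaced by ``optimal'' in Corollary~\ref{reduce}. The bound below counts only operations on valuations, so it holds even if weighted CSPs are solved at no cost.

\begin{theorem}\label{exact}
Let $n\geq3$. A deterministic algorithm which finds an optimal assignment over every valuation structure, and which has access to valuations only by combination and comparison, needs at least $2^n-1$ combinations on some binary VCSP with $n$ Boolean variables and $2n(n-1)$ constraints.
\end{theorem}
\begin{proof}
For each pair $i<j$ and all $b,c\in\{0,1\}$, take a constraint $(i,j,b,c)$ that forbids the values $(b,c)$ on $(i,j)$. Let $X_t$ be the set of constraints violated by the assignment $t$.

Choose distinct powers of $5$, namely $v_{ij}$ for the ordered pairs and larger ones $u_{ij}$ for the unordered pairs. Let $f_{ij}=v_{ij}-v_{ij'}$, where $j'$ follows $j$ in a cyclic order of the variables other than $i$. Give $(i,j,b,c)$ the positive \emph{size} $u_{ij}+bf_{ij}+cf_{ji}$. All the sets $X_t$ have the same total size.

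Suppose that distinct sets $A\subseteq X_t$ and $A'\subseteq X_{t'}$ have equal size. Comparing the coefficients of the $u_{ij}$ shows that they involve the same pairs of variables. One of these pairs contains a variable $i$ on which $t$ and $t'$ differ. Comparing the coefficients of the $v_{ij}$ then shows that they involve every pair containing $i$. So $A$ determines $t$, $A'$ determines $t'$, and $t\neq t'$.

Let $\mathcal D_0$ be the family of sets contained in at least two of the $X_t$. Let $\mathcal D_t$ consist of $\mathcal D_0$ and all subsets of $X_t$. Each of these families is closed under subsets and contains all singletons. By the previous paragraph, its members have distinct sizes.

Each such family $\mathcal D$ defines a valuation structure $S(\mathcal D)$. Its elements are the members of $\mathcal D$, the positive integers and $\top$. They are ordered by size, a set coming just before the integer equal to its size. Two disjoint sets combine to their union if this is in $\mathcal D$. Any other two elements below $\top$ combine to the integer sum of their sizes. The operation is associative because $\mathcal D$ is closed under subsets. It is monotonic because sizes add, and a combination involving an integer is never a set. Give each constraint its own singleton as valuation. Over $S(\mathcal D_t)$, the assignment $t$ is the unique optimum.

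Run the algorithm over $S(\mathcal D_0)$. A combination has a different result in $S(\mathcal D_t)$ only if it forms a subset of $X_t$ outside $\mathcal D_0$, and this happens for at most one $t$. If there are fewer than $2^n-1$ combinations, the run is therefore the same over $S(\mathcal D_t)$ for two different assignments $t$. Its output is wrong for at least one of them.
\end{proof}

\section*{Conclusion}

Fairness is the axiom that allows costs to be moved while preserving equivalence. We have measured what is lost without it. Over an arbitrary valuation structure, exact optimisation can require exhaustive search, but optimisation up to one constraint reduces in polynomial time to weighted CSP. In this sense, solvers based on soft arc consistency and the tractable languages of weighted relations serve the entire valued CSP framework.

We have made no attempt to optimise the constants, and the degree of the polynomial in Theorem~\ref{main} is enormous. Theorem~\ref{single} shows that, under its hypotheses, one weighting already gives a constant error. It remains open whether a short list of weightings can give an error of one constraint.

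\end{document}
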